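# Near-Optimal Scheduling with Limited Server Switching in Group-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a group-server queue, heterogeneous exponential servers are turned on and off to balance holding and operating costs. The optimal index policy treats switching as free, and one arrival can make it replace almost all working servers. We ask how much switching is needed to come within a factor $1+\varepsilon$ of its cost. For linear holding costs, the answer is $\Theta(\varepsilon^{-1/2})$. In every system, a *lagged index rule* achieves this factor while turning at most $O(\varepsilon^{-1/2})$ servers on or off at each arrival or departure. The constant is independent of the number of servers, their rates and costs, and the load. Conversely, in some systems every policy achieving this factor needs $\Omega(\varepsilon^{-1/2})$ start-ups per customer, even on average and even if it uses memory and randomization. It follows that the worst-case effect of a small setup cost has the order of its $2/3$ power. An example shows that the guarantee fails for general convex holding costs.

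## 1 Introduction

Many service systems adjust their capacity to their backlog. When servers differ in speed and cost, the controller must decide which ones to use as well as how many. Xia, Zhang, Li and Glynn [1] study this decision in the *group-server queue*. They show that with $n$ customers present it is optimal to rank the servers by the index $c-\mu G(n)$. Here $c$ is the operating cost rate, $\mu$ is the service rate, and $G(n)$ is the marginal cost of a customer.

The ranking changes with $n$, and an example in [1] shows that an arrival can cause a server to be turned off. The authors regard this irregularity as an obstacle to implementation. They also name the neglect of start-up and migration costs as a limitation of their model. Both issues matter in applications.

- In a computing cluster, replacing a working machine requires waking another machine and moving a job to it.
- In a staffed service system, a manager can reassign a few people when a customer arrives, but cannot replace a whole team.

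We therefore ask whether the performance of the index policy depends on heavy switching. If only $b$ servers may be turned on or off at each event, how much is lost? Must $b$ grow with the size of the system?

### 1.1 Related Research

The closest work is [1] and its journal version [2]. Besides the index policy, they prove that the $c/\mu$-rule is optimal under a condition of scale economies. Akgun, Down and Righter [3] study heterogeneous servers with usage costs, both with free reassignment and with none. Long et al. [4] obtain a generalized $c/\mu$-rule in a fluid regime. These papers do not quantify the tradeoff between cost and the amount of switching.

For queues with switching costs, a classical line of research proves that hysteretic policies are optimal; see Lu and Serfozo [5] and Feinberg and Zhang [6]. Albers and Quedenfeld [7] give online algorithms for heterogeneous data centers. Their benchmark also pays for switching, and their ratios grow with the number of server types. Our benchmark switches for free, and our bounds are uniform over all systems.

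Several ideas used below come from other settings. Trading accuracy against changes per event is the theme of bounded migration, introduced for makespan scheduling by Sanders, Sivadasan and Skutella [8]. Cohen et al. [9] maintain a nearly best set under changing weights by making the most profitable exchanges. In a queue there is the added difficulty that postponing an exchange alters the distribution of future states. We construct the optimality equations in the style of George and Harrison [10], and use the standard sweep of parametric optimization [11]. A $2/3$ power law is familiar from portfolio control with small transaction costs [12].

### 1.2 Contributions

- **Lagged index rule.** Every system with linear holding costs has a deterministic stationary policy that is within $1+\varepsilon$ of optimal and switches $O(\varepsilon^{-1/2})$ servers per event (Theorem 1). No scale economies or limiting regime are assumed.
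- **Matching lower bound.** The order $\varepsilon^{-1/2}$ cannot be improved, even if only the average number of start-ups is limited and arbitrary nonanticipating policies are allowed (Theorem 2).
- **Setup costs.** If a start-up costs a small fraction $\theta$ of the optimal cost per customer, the worst-case relative increase in total cost is $\Theta(\theta^{2/3})$ (Corollary 1).

### 1.3 Paper Organization

Section 2 formulates the problem. Section 3 gives the required properties of the optimal policy. Section 4 defines and analyzes the lagged index rule. Section 5 presents the worst-case examples, and Section 6 concludes.

## 2 Optimization Problem with Limited Switching

Customers arrive at an initially empty queue with unlimited room, as a Poisson process of rate $\lambda>0$. There are finitely many servers, arranged in groups of identical servers. Server $j$ has exponential service rate $\mu_j>0$ and costs $c_j\ge0$ per unit time while on. For a set $T$ of servers, $\mu(T)$ and $c(T)$ denote the corresponding sums. Customers may be interrupted and moved at any time.

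**Assumption 1.** The total service rate exceeds $\lambda$. The holding cost rate with $n$ customers present is $hn$, where $h>0$.

A *policy* $d$ chooses the set $O_t$ of servers that are on at time $t$ and the set $T_t\subseteq O_t$ of those that are working. It must satisfy $|T_t|\le n_t$, where $n_t$ is the number of customers. It may use the past and may randomize, and it makes finitely many changes in finite time. Its average cost and its number of start-ups per customer are

$$
\eta^d=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\big(hn_s+c(O_s)\big)\,ds,
\qquad
\nu^d=\limsup_{t\to\infty}\frac{\mathbb E[\text{start-ups in }[0,t]]}{\lambda t}.
$$

A *schedule* is a policy that uses a fixed set $O=T=T_n$ in each state $n$. As in [1], $\eta^*$ denotes the least cost of a schedule. A schedule is *$b$-smooth* if

$$
|T_{n+1}\setminus T_n|\le b\quad\text{and}\quad |T_n\setminus T_{n+1}|\le b\qquad\text{for all }n.
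$$

At each event, such a schedule starts at most $b$ servers, stops at most $b$ servers and interrupts at most $b$ customers. In particular, $\nu^d\le 2b$.

Our problem is to find the least $b=b(\varepsilon)$ such that every system has a $b$-smooth schedule of cost at most $(1+\varepsilon)\eta^*$. By a choice of units, we take $\lambda=h=1$ in all proofs.

## 3 Optimal Policy Structure

We regard the waiting room as infinitely many extra servers with $\mu=c=0$, and call real and extra servers *places*. An action in state $n$ is then a set of exactly $n$ places.

At *price* $\xi$, place $j$ has *value* $v_j(\xi)=\mu_j\xi-c_j$, and a set $T$ has value $v(T,\xi)=\mu(T)\xi-c(T)$. Let $y_k(\xi)\ge0$ be the $k$th largest value. It is nonincreasing in $k$ and nondecreasing in $\xi$. The function $\phi_n=y_1+\dots+y_n$ is convex and nondecreasing, with $\phi_n(0)=0$. A set of $n$ places is *best* at $\xi$ if its value is $\phi_n(\xi)$.

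The next lemma restates the index policy and the performance difference formula of [1], with $G_n=G(n)$. We include a proof for completeness.

**Lemma 1.** *There are numbers $0=G_0\le G_1\le\cdots$ with $G_n\to\infty$, $G_n=O(n)$ and*

$$
G_{n+1}=\eta^*-n+\phi_n(G_n). \tag{1}
$$

*Every schedule $d=(T_n)$ of finite cost, with stationary distribution $\pi$, satisfies*

$$
\eta^d-\eta^*=\sum_n\pi_n\gamma_n,\qquad \gamma_n:=\phi_n(G_n)-v(T_n,G_n)\ge0. \tag{2}
$$

*Proof.* Run (1) from $G_0=0$ with a parameter $\eta\ge0$ in place of $\eta^*$. Let $\bar\mu>1$ and $\bar c$ be the total rate and cost of all servers, and put $\Lambda=2/(\bar\mu-1)$. For large $n$ we have $\phi_n(\xi)\ge\bar\mu\xi-\bar c$. Hence there is an $n_0$, independent of $\eta$, such that $G_n>\Lambda n$ implies $G_{n+1}>\Lambda(n+1)$ for $n\ge n_0$. In particular, all $G_n$ are nonnegative when $\eta$ is large.

Take the least $\eta$ for which all $G_n$ are nonnegative. It is positive, since $\eta=0$ gives $G_2=-1$. Also $G_n>0$ for $n\ge1$, since $G_n=0$ would force $\eta\le n-1$ and $G_{n+1}<0$. Minimality and continuity now give $G_n\le\Lambda n$ for $n\ge n_0$.

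Put $\Delta_n=G_{n+1}-G_n$ and $Y_n=y_n(G_n)$. Then $\Delta_0=\eta$ and

$$
\Delta_{n+1}=\phi_n(G_{n+1})-\phi_n(G_n)+Y_{n+1}-1. \tag{3}
$$

If $n$ were the first index with $\Delta_n<0$, then (3) would give $Y_n<1$. By induction, $\Delta_k\le Y_n-1$ for every $k>n$, contradicting nonnegativity. Thus $G_n$ is nondecreasing, and the recursion shows that it is unbounded.

For any schedule,
$$n+c(T_n)=\eta+\gamma_n+\mu(T_n)G_n-G_{n+1}.$$
Averaging and using $\pi_n\mu(T_n)=\pi_{n-1}$ gives $\eta^d=\eta+\sum_n\pi_n\gamma_n$. A schedule that is best at $G_n$ in each state $n$ uses all servers for large $n$. It is therefore stable and has cost $\eta$, so $\eta=\eta^*$. ∎

We call $\gamma_n$ the *regret* in state $n$, and keep the notation $\Delta_n$ and $Y_n$.

We next connect the optimal actions by a path of elementary moves. Start with $S=S_0=\emptyset$. In *stage* $n$, raise the price from $G_n$ to $G_{n+1}$ while $S$ has $n$ places. Whenever a member of $S$ ties in value with a strictly faster nonmember, exchange them. This keeps $S$ best and requires finitely many exchanges. End the stage by adding a most valuable nonmember, and call the result $S_{n+1}$.

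The schedule $(S_n)$ is optimal. Put $s_n=\mu(S_n)$. The rate $\mu(S)$ never decreases along the path, and (3) becomes

$$
\Delta_{n+1}=\int_{G_n}^{G_{n+1}}\mu(S)\,d\xi+Y_{n+1}-1,\qquad s_n\le\mu(S)\le s_{n+1}. \tag{4}
$$

In particular, $Y_1\ge1$ and $s_1>0$.

Exactly one move $S^-\to S^+$ satisfies $\mu(S^-)\le1<\mu(S^+)$. We call it the *critical move* and denote its stage by $m$. Thus $s_m\le1<s_{m+1}$.

**Lemma 2.** *We have $\phi_k(\xi)\le\xi$ whenever $k\le m$ and $0\le\xi\le G_k$. Moreover, $m\le\eta^*$, and $\Delta_n\le A:=2\eta^*$ for every $n$.*

*Proof.* For $k\le m$ we have $\phi_k(G_k)\le s_kG_k\le G_k$, so convexity gives the first claim. By (1), $0\le\Delta_k\le\eta^*-k$ for these $k$.

For $n>m$, (4) gives $\Delta_n\le(1+\Delta_{n+1})/s_n$. Iterating, and using $\Delta_n=O(n)$ and the monotonicity of $s_n$, we obtain

$$
\Delta_n\le t:=\sum_{k\ge1}a_k,\qquad a_k=\frac1{s_{m+1}\cdots s_{m+k}}=\frac{\pi^*_{m+k}}{\pi^*_m},
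$$

where $\pi^*$ is the stationary distribution of $(S_n)$. Since $a_k\le1$, we have $t^2\le\sum_k(2k-1)a_k$. Since $\pi^*$ is largest at $m$, we have $1\le(m+1+t)\pi_m^*$. Therefore

$$
\eta^*\ge\pi_m^*\sum_k(m+k)a_k\ge\pi^*_m\Big(mt+\frac{t(t+1)}2\Big)\ge\frac t2. \qquad ∎
$$

## 4 The Lagged Index Rule

The rule follows the path of best sets outward from the critical move, postponing exchanges when there are too many. The regret of a postponed exchange is a rate difference times a price difference. This product is the reason that the loss is quadratic in $1/b$.

There are two *passes*, each divided into *rounds*.

- The *upward pass* starts at $S^+$. Its round $i\ge0$ runs through stage $m+i$ and ends at $S_{m+i+1}$.
- The *downward pass* starts at $S^-$. Its round $i\le m$ runs backward through stage $m-i$ and ends at $S_{m-i}$.

In either pass, round $0$ covers only the part of stage $m$ on that side of the critical move.

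During a pass we maintain a set $T$ with $|T|=|S|$, and a list of *pending pairs* $(a,z)$ that matches $T\setminus S$ with $S\setminus T$. We call $a\in T\setminus S$ the *tail* and $z\in S\setminus T$ the *head*. Since $S$ is best, every head is at least as valuable as every tail. The *gain* of a pair is $v_z(\xi)-v_a(\xi)\ge0$. Its *slope* is $\mu_z-\mu_a$ in the upward pass and $\mu_a-\mu_z$ in the downward pass. To *execute* a pair is to replace $a$ by $z$ in $T$ and delete the pair.

**Algorithm 1** (lagged index rule with integer parameter $\beta\ge1$). Start each pass with $T=S$ and an empty list.

1. When $S$ replaces $a$ by $z$, leave $T$ unchanged and insert $(a,z)$. Merge it with any adjoining pairs: $(a',a)$ and $(a,z)$ become $(a',z)$, and likewise at the other end.
2. When $S$ grows by a place $j$, add $j$ to $T$. If $j$ is already in $T$, it is a tail; add its head instead and delete the pair.
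3. When $S$ shrinks by a place $j$, remove $j$ from $T$. If $j$ is not in $T$, it is a head; remove its tail instead and delete the pair.
4. At the end of each round, select
   - (a) the $2\beta$ pairs of largest gain;
   - (b) the $\beta$ pairs of largest slope;
   - (c) a pair with the least valuable tail and a pair with the most valuable head.

   Selections may overlap, and all pairs are taken if there are too few. Execute the selected pairs and record $T_n:=T$, where $n=|T|$.

A newly inserted pair has zero gain and positive slope, and merging adds gains and slopes. Hence all slopes stay positive, merging never closes a cycle, and the list remains a matching.

**Proposition 1.** *The schedule $(T_n)$ is $(6\beta+6)$-smooth. Its rates $r_n=\mu(T_n)$ are nondecreasing, with $s_n\le r_n\le1$ for $n\le m$ and $1<r_n\le s_n$ for $n>m$.*

*Proof.* A round changes $T$ by at most one addition or removal and $3\beta+2$ exchanges. The sets $T_m$ and $T_{m+1}$ differ by at most one addition and $2(3\beta+2)+1$ exchanges. This proves smoothness.

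In the upward pass, $\mu(T)$ starts above $1$ and never decreases, while $\mu(S)-\mu(T)$ is the sum of the slopes. In the downward pass, $\mu(T)$ starts at most at $1$ and never increases, while $\mu(T)-\mu(S)$ is the sum of the slopes. ∎

The schedule is therefore stable. Let $\eta'<\infty$ be its cost and $\pi$ its stationary distribution, so that $\pi_{k-1}=r_k\pi_k$. Proposition 1 and (4) give

$$
\pi_k\Delta_k\le\pi_{k-1}\Delta_{k-1}+\pi_k(Y_k-1),\qquad 1\le k\le m, \tag{5}
$$

$$
\pi_k\Delta_{k+1}\ge\pi_{k-1}\Delta_k+\pi_k(Y_{k+1}-1),\qquad k>m. \tag{6}
$$

We analyze both passes together with the following notation.

| Pass | $p_i$ | $q_i$ | $\omega_i$ |
|---|---|---|---|
| upward | $\pi_{m+i}$ | $1/r_{m+i+1}$ | $p_{i+1}$ |
| downward | $\pi_{m-i}$ | $r_{m-i}$ | $p_i$ |

In the downward pass, set $p_i=q_i=0$ for $i>m$. In both passes $p_{i+1}=q_ip_i$ and $1\ge q_0\ge q_1\ge\cdots$, so $(p_i)$ is nonincreasing and log-concave. The number $\omega_i$ is the probability of the state recorded in round $i$. Put

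$$
q_{-1}=1,\qquad\alpha_i=q_{i-1}-q_i\ge0,\qquad P_i=\sum_{k\ge i}p_k.
$$

Let $X$ be the current number of pending pairs. For an integer $x\ge1$, let $\ell_i(x)$ be the length of the set of prices in round $i$ at which $X\ge2x$. Let $W_i$ be the sum of the $\beta$ largest slopes (of all slopes, if there are fewer) when the price movement and exchanges of round $i$ are complete. Finally, let $\mathcal L$ be the sum of $\pi_n\gamma_n$ over the states recorded in the pass.

The first estimate uses selection (a).

**Lemma 3.** *In each pass,*
$$\mathcal L\le\frac9{\beta^2}\sum_i\sum_{x\ge1}x\,\omega_iW_i\,\ell_i(x).$$

*Proof.* Let $\Gamma_k$ be the least total gain left after discarding at most $k$ pending pairs, and put $\Psi=\sum_{k\ge\beta}\Gamma_k$. Inserting a pair of zero gain or deleting a pair cannot increase $\Gamma_k$. Neither can merging, since we may discard the merged pair whenever one of its parts was discarded.

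As the price moves, each gain grows at a rate equal to its slope. If $X\le\beta$, then $\Psi=0$. If $X>\beta$, at most $X$ terms of $\Psi$ are nonzero, and each grows at a rate at most the total slope. The total slope is at most $XW_i/\beta$, because step 1 never decreases the sum of the $\beta$ largest slopes. For $X\ge2$ we have $X^2\le9\sum_{x\le X/2}x$. Thus the growth of $\Psi$ in round $i$ is at most

$$
\frac{9W_i}{\beta}\sum_x x\,\ell_i(x).
$$

After step 4, the new $\Gamma_k$ is at most the old $\Gamma_{k+2\beta}$. So $\Psi$ falls by at least $\beta$ times the old $\Gamma_{2\beta}$. The regret $\gamma^{(i)}$ of the recorded state is the new $\Gamma_0$, which is at most the old $\Gamma_{2\beta}$. Writing $\Psi_i$ for the value after round $i$, with $\Psi_{-1}=0$, we get

$$
\beta\gamma^{(i)}\le\Psi_{i-1}-\Psi_i+\frac{9W_i}{\beta}\sum_xx\,\ell_i(x).
$$

Multiply by $\omega_i$ and sum. Since $\omega_i$ is nonincreasing, every partial sum of $\omega_i(\Psi_{i-1}-\Psi_i)$ is nonpositive. ∎

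We next show that the price cannot move far while the list is long. For $u\ge0$, define the *$u$-bad places* of a set as follows:

- in the upward pass, its members of value less than $1-u$;
- in the downward pass, its nonmembers of value greater than $1+u$.

Let $u_i(x)$ be the least $u\ge0$ such that $S$ has fewer than $x$ $u$-bad places at every moment of rounds $0,\dots,i$. The next estimate uses selections (b) and (c).

**Lemma 4.** *In each pass,*
$$\omega_iW_i\,\ell_i(x)\le\alpha_i\big(Ap_{i+x-1}+u_i(x)P_i\big).$$

*Proof.* Fix $u=u_i(x)$. We claim that in rounds $0,\dots,i$ the set $T$ has at most $x$ bad places at every moment, and fewer than $x$ at the end of each round.

Initially $T=S$. Moving the price creates no bad place, and the single addition or removal in a round creates at most one. Call a place *low* if its value is less than $1-u$ in the upward pass, or at most $1+u$ in the downward pass. Call it *high* otherwise. Executing a pair lowers the bad count by one if its tail is low and its head is high. Otherwise the count is unchanged.

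Suppose $T$ has $x$ bad places just before step 4. Since $S$ has fewer, some pair has a low tail and a high head. The pair with the least valuable tail then has a low tail. If its head is also low, then all tails are low, and the pair with the most valuable head has a low tail and a high head. In either case selection (c) lowers the count. The claim follows by induction.

Now take a price $\xi$ in round $i$ at which $X\ge2x$. If there is none, the lemma is trivial.

*Upward pass.* Put $n=m+i$. By the claim, at least $x$ tails have value at least $1-u$. They lie outside the best set $S$, so $y_{n+x}(\xi)\ge1-u$. Hence $Y_k\ge1-u$ for $n<k\le n+x$. Throughout the round, $\mu(S)\ge\mu(T)\ge1/q_{i-1}$. By (4) and then (6),

$$
\frac{p_i\,(G_{n+1}-\xi)}{q_{i-1}}\le\pi_n\Delta_{n+1}+u\pi_n
\le\pi_{n+x-1}\Delta_{n+x}+u\sum_{k=n}^{n+x-1}\pi_k\le Ap_{i+x-1}+uP_i .
$$

This holds for every such $\xi$, so $G_{n+1}-\xi$ may be replaced by $\ell_i(x)$.

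Selection (b) ensures that $\mu(T)$ rises by at least $W_i$ during the round. This remains true if step 2 deletes a pair, since $T$ then gains a head whose rate is at least that pair's slope. Therefore

$$
\omega_iW_i\le p_iq_i\Big(\frac1{q_i}-\frac1{q_{i-1}}\Big)=\frac{\alpha_ip_i}{q_{i-1}},
$$

and the result follows.

*Downward pass.* Put $n=m-i$. By the claim, at least $x$ heads have value at most $1+u$. They lie in $S$, so $x\le n$ and $Y_k\le1+u$ for $n-x<k\le n$. By (5),

$$
p_i\,\ell_i(x)\le\pi_n\Delta_n\le\pi_{n-x}\Delta_{n-x}+uP_i\le Ap_{i+x-1}+uP_i.
$$

Selection (b) lowers $\mu(T)$ by at least $W_i$, so $W_i\le\alpha_i$. The result follows. ∎

It remains to bound the margins $u_i(x)$.

**Lemma 5.** *In each pass,*
$$\sum_{x\ge1}x\,u_i(x)\le \frac{10A}{p_0}+4Ai+6i^2.$$

*Proof.* Let $(\bar p_k)$ be the sequence $(p_k)$ of the opposite pass, so that $\bar p_0=p_0$. Put

$$
\rho_j=\frac{\bar p_{j-1}}{\bar p_0+\dots+\bar p_{j-1}}\le\frac1j .
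$$

Fix $x$, let $j=\lceil x/2\rceil$, and take any $u$ with $0\le u<u_i(x)$. At some moment of rounds $0,\dots,i$, the set $S$ has at least $x$ $u$-bad places. Let $n=|S|$ at that moment. The price then lies in $[G_n,G_{n+1}]$.

*Upward pass.* Here $m\le n\le m+i+1$ and $x\le n$. We have $Y_k<1-u$ for $n-x<k\le n$, and in particular $u<1$. If $x\ge2i+2$, this range includes all $k$ with $m-j<k\le m$. Summing (5) over these $k$ gives

$$
u(\bar p_0+\dots+\bar p_{j-1})\le\pi_{m-j}\Delta_{m-j}\le A\bar p_{j-1}.
$$

*Downward pass.* Here $m-i\le n\le m$ and $y_{n+x}(G_{n+1})>1+u$. Suppose first that $n+x\ge m+j$, which is automatic when $x\ge2i+2$. Then $Y_k>1+u$ for $m<k\le m+j$. Thus $\Delta_{m+1}\ge u$ by (4), and (6) gives

$$
u(\bar p_0+\dots+\bar p_{j-1})\le\pi_{m+j-1}\Delta_{m+j}\le A\bar p_{j-1}.
$$

If instead $n+x<m+j$, then $n+j\le m$. Lemma 2 and (1) give

$$
G_{n+1}\ge\phi_{n+j}(G_{n+1})\ge\phi_n(G_n)+ju\ge G_{n+1}-\eta^*+ju .
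$$

So $u\le A/j\le2A/x$ in both cases.

*Terms with $x\le2i+1$.* In the downward pass they sum to at most $2A(2i+1)$. In the upward pass with $i\ge1$, they sum to at most $(i+1)(2i+1)\le6i^2$. In the upward pass with $i=0$, the only term is $u_0(1)$. It is at most $1\le A$ if $m\ge1$. It is zero if $m=0$, because that round consists only of $S_1$ at price $G_1$, and $Y_1\ge1$. In every case these terms sum to at most $2A+4Ai+6i^2$.

*Terms with $x\ge2i+2$.* We have shown that $u_i(x)\le A\rho_{\lceil x/2\rceil}$ in both passes. Log-concavity gives $\bar p_k\bar p_{j-1-k}\ge\bar p_0\bar p_{j-1}$ for $0\le k<j$. By the arithmetic–geometric mean inequality, the mean of $\bar p_0,\dots,\bar p_{j-1}$ is at least $\sqrt{\bar p_0\bar p_{j-1}}$. Using log-concavity and monotonicity again,

$$
j\rho_j\le\sqrt{\bar p_{j-1}/p_0}\le\bar p_{\lfloor (j-1)/2\rfloor}/p_0 .
$$

These terms therefore sum to at most $4A\sum_j j\rho_j\le8A/p_0$. Since $p_0\le1$, the lemma follows. ∎

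We can now prove the main result.

**Theorem 1.** *Under Assumption 1, the lagged index rule satisfies*

$$
\eta'-\eta^*\le\frac{756}{\beta^2}\,\eta'.
$$

*Consequently, for $0<\varepsilon\le1$, every system has a $b$-smooth schedule with $b\le250\,\varepsilon^{-1/2}$ and cost at most $(1+\varepsilon)\eta^*$.*

*Proof.* Fix a pass. Since $\sum_x x\,p_{i+x-1}=\sum_{j\ge i}P_j$, Lemmas 3–5 give

$$
\frac{\beta^2}{9}\mathcal L\le A\sum_i\alpha_i\sum_{j\ge i}P_j+\sum_i\alpha_iP_i\Big(\frac{10A}{p_0}+4Ai+6i^2\Big). \tag{7}
$$

As $(q_i)$ is nonincreasing, $P_j\le p_j+q_jP_j$. Hence

$$
\sum_i\alpha_i\sum_{j\ge i}P_j=\sum_j(1-q_j)P_j\le\sum_jp_j\le1 .
$$

Also, for every $j\ge0$,

$$
\sum_{i\ge j}\alpha_iP_i=\sum_{k\ge j}p_k(q_{j-1}-q_k)\le\sum_{k\ge j}(p_k-p_{k+1})=p_j .
$$

It follows that

$$
\sum_i\alpha_iP_i\le p_0,\qquad\sum_i i\,\alpha_iP_i\le1,\qquad\sum_i i^2\alpha_iP_i\le2\sum_j jp_j\le2\eta'.
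$$

For the last inequality, $\sum_j jp_j$ is at most the mean number of customers in the upward pass, and at most $m\le\eta^*$ in the downward pass.

The right side of (7) is thus at most $15A+12\eta'\le42\eta'$. Adding the two passes and using (2) proves the first claim.

Take $\beta=\lceil39\,\varepsilon^{-1/2}\rceil$. Then $\eta'\le\eta^*/(1-\varepsilon/2)\le(1+\varepsilon)\eta^*$, and $6\beta+6\le250\,\varepsilon^{-1/2}$. ∎

**Remark 1.** The pending list is needed only to construct the schedule. In operation, the controller observes $n$ and uses $T_n$. The construction is finite, because $T_n$ contains all servers for large $n$.

## 5 Worst-Case Examples

### 5.1 Example 1: A different group for every queue length

We construct a system that needs group $n$ when $n$ customers are present. A server from another group causes only a small regret, but this regret is paid for every misplaced customer.

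**Theorem 2.** *Let $K\ge2048$ be a multiple of $8$. There is a system with $K$ groups, satisfying Assumption 1, in which every policy $d$ with $\eta^d\le(1+2^{-13}K^{-2})\eta^*$ has $\nu^d\ge K/512$.*

*Proof.* **Step 1: the system.** Put $\delta=1/(16K^2)$ and $\eta_0=(3K+1)/4$. For $0\le n\le K$, define

$$
D_n=\eta_0-n+\frac{n(n-1)}{4K},\qquad H_n=\sum_{0\le k<n}D_k,
$$

and let $H_n=H_K$ for $n>K$. Then $D_K=0$ and $\frac12\le D_{n-1}-D_n\le1$. Hence $(K-n)/2\le D_n\le K-n$ and $H_K\ge K(K+1)/4$.

Group 1 is a single *free server* with rate $1$ and cost $0$. For $2\le k\le K$, group $k$ has $k-1$ servers with parameters

$$
\mu_k=\frac1{2K(D_{k-1}+D_k)}\le\frac1{3K}\quad(k<K),\qquad\mu_K=\frac2\delta,\qquad c_k=\mu_kH_k-\frac k{4K}.
$$

For $k\ge2$ and $0\le n\le K$, we claim that

$$
e_n:=\frac n{4K}-(\mu_kH_n-c_k)\ge\delta\quad\text{if }n\ne k, \tag{8}
$$

while $e_k=0$. Indeed, the differences $e_{n+1}-e_n=1/(4K)-\mu_kD_n$ increase with $n$. For $k<K$,

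$$
e_{k-1}=e_{k+1}=\frac{D_{k-1}-D_k}{4K(D_{k-1}+D_k)}\ge\delta,
$$

and $e_{K-1}\ge\delta$ is immediate when $k=K$. This proves (8). Taking $n=0$ gives $c_k\ge\delta$. Taking $n=K$ shows that every server other than the free one has value at most $1/4$ at prices up to $H_K$.

**Step 2: few customers are misplaced.** Consider any policy of finite cost. Choose times tending to infinity along which $\mathbb E n_t$ is bounded. Pass to a subsequence along which the expected time averages of the processes below converge, and denote their limits by $\langle\cdot\rangle$. For a bounded sequence $(L_n)$, Dynkin's formula applied to $L_1+\dots+L_n$ gives

$$
\langle L_{n+1}-\mu(T)L_n\rangle=0. \tag{9}
$$

Define
$$\sigma=n+c(O)+H_{n+1}-\mu(T)H_n-\eta_0.$$
By (9), $\langle\sigma\rangle\le\eta^d-\eta_0$. Let $Z$ be the number of servers that are on but idle, plus the number of customers not in service in group $n$. A group that does not exist is regarded as empty.

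For $n\le K$, the definition of $D_n$ gives

$$
\sigma=c(O\setminus T)+\Big(H_n-\frac n{4K}\Big)\mathbf 1\{\text{free server not working}\}+\sum_j\Big(\frac n{4K}-v_j(H_n)\Big),
$$

where $j$ runs over the occupied places other than the free server. For $n>K$, we have $v(T,H_K)\le H_K+(n-1)/4$, and so

$$
\sigma\ge c(O\setminus T)+\tfrac34(n-K)\ge c(O\setminus T)+\delta n .
$$

In both cases (8) yields $\sigma\ge\delta(Z-1)^+$. In particular, every policy has cost at least $\eta_0$.

The schedule that uses the free server and group $\min(n,K)$ in each state $n\ge1$ has $\sigma=(n-K)^+$. Its stationary mean is at most $\sum_{j\ge1}j\mu_K^{-j}\le\delta$. Thus

$$
\eta_0\le\eta^*\le\eta_0+\delta. \tag{10}
$$

From now on let $d$ be as in the theorem. Then $\eta^d\le K$, and

$$
\langle Z\rangle\le1+\frac{\eta^d-\eta_0}{\delta}\le2+\frac K{512}. \tag{11}
$$

**Step 3: the queue is often long.** Take $L_n=2K\min(n,K/8)\le H_K$. By Step 1, $\mu(T)L_n\le L_n+c(T)+n/4$. Then (9) gives $2K\langle\mathbf 1\{n<K/8\}\rangle\le\eta^d\le K$. So $\langle\mathbf 1\{n\ge K/8\}\rangle\ge1/2$.

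Let $J$ be the indicator that $n>K/8$ and that the most recent change in $n$ was an arrival. An arrival resets $J$ to $\mathbf 1\{n\ge K/8\}$, evaluated just before the arrival. A departure resets it to $0$. Hence

$$
\langle\mathbf 1\{n\ge K/8\}\rangle=\langle J(1+\mu(T))\rangle .
$$

Let $R$ be the total rate of the working servers of group $K$. Since $c_K\ge\mu_KK^2/4$, we have $\langle R\rangle\le4/K$. Moreover, $\mu(T)\le1+n/(3K)+R$ and $\langle n\rangle\le K$. Therefore $\frac12\le2\langle J\rangle+\frac13+\frac4K$, which gives $\langle J\rangle\ge1/16$.

**Step 4: counting start-ups.** Let $V$ be $J$ times the number of servers of group $n$ that are on. We regard switching at an arrival or departure epoch as taking place just after the event.

A start-up increases $V$ by at most one. A shutdown or a departure cannot increase it. An arrival replaces $V$ by at most the previous value of $Z$, since each server of group $n+1$ that was on contributed to $Z$. As $V$ is bounded and arrivals have rate $1$,

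$$
\langle V\rangle\le\langle Z\rangle+\nu^d .
$$

On the other hand, $V\ge J(n-Z)\ge JK/8-Z$. With (11), we conclude that

$$
\nu^d\ge\frac K{128}-2\langle Z\rangle\ge\frac K{256}-4\ge\frac K{512}. \qquad ∎
$$

For small $\varepsilon$, take the largest admissible $K$ with $2^{-13}K^{-2}\ge\varepsilon$. Since a $b$-smooth schedule has $\nu^d\le2b$, Theorems 1 and 2 give

$$
\boxed{\,b(\varepsilon)=\Theta(\varepsilon^{-1/2})\quad\text{as }\varepsilon\to0.\,}
$$

**Remark 2.** Theorem 2 covers hysteresis, timers, randomization and keeping idle servers on. None of these improves the worst-case order achieved by the lagged index rule.

The two theorems also determine the effect of a setup cost. Suppose each start-up costs $\kappa$, and let $\eta^*_\kappa=\inf_d(\eta^d+\lambda\kappa\nu^d)$, where the infimum is over all policies. The ratio $\theta=\lambda\kappa/\eta^*$ compares $\kappa$ with the optimal cost per customer.

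**Corollary 1.** *Under Assumption 1, if $0<\theta\le1$, then $\eta^*_\kappa\le(1+501\,\theta^{2/3})\eta^*$. There is an absolute constant $c>0$ such that, for every sufficiently small $\theta$, some system with this ratio has $\eta^*_\kappa\ge(1+c\,\theta^{2/3})\eta^*$.*

*Proof.* For the upper bound, use Theorem 1 with $\varepsilon=\theta^{2/3}$, so that $\nu^d\le500\,\theta^{-1/3}$.

For the lower bound, use the system of Theorem 2 with $K=8\lceil\theta^{-1/3}\rceil$ and $\kappa=\theta\eta^*$. A policy that violates the hypothesis of that theorem loses a fraction at least $2^{-13}K^{-2}$. Any other policy has total cost at least $\eta_0+\theta\eta^*K/512$. By (10), it loses a fraction at least $\theta K/512-O(K^{-3})$. Both fractions have order $\theta^{2/3}$. ∎

### 5.2 Example 2: A steep holding cost

The index policy of [1] is optimal for increasing convex holding costs. Theorem 1 cannot be extended to that whole class, even under scale economies.

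**Proposition 2.** *Fix integers $b\ge1$ and $N\ge2$. Consider systems with $N$ equally fast servers and increasing convex holding costs. The supremum of the ratio between the best cost of a $b$-smooth schedule and $\eta^*$ is at least $N/(b+1)$.*

*Proof.* Let $\lambda=1$ and give every server rate $a$, where $a$ is large. One server is free, and each of the others costs $a^{N-1/2}$. Let the holding cost be $n+a^N(n-N+1)^+$.

Use the free server alone in states $1,\dots,N-1$, and all servers from state $N$ on. Then $\pi_N\sim a^{-N}/N$, and the cost tends to $1/N$ as $a\to\infty$.

Suppose a $b$-smooth schedule has cost below $1/(b+1)$. Then $\pi_0\ge1/2$ and $\pi_n\ge\frac12(Na)^{-n}$. Using a costly server in a state $n<N$ would cost at least $\frac12N^{1-N}a^{1/2}$, which is impossible for large $a$. Hence $|T_N|\le b+1$ and $\pi_N\ge\pi_0a^{-N}/(b+1)$. The holding cost is then at least $1-\pi_0+\pi_0/(b+1)\ge1/(b+1)$, a contradiction. ∎

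## 6 Conclusion

With linear holding costs, a group-server queue can be run within a factor $1+\varepsilon$ of its free-switching optimum using $O(\varepsilon^{-1/2})$ switches per event. No policy improves this order in the worst case. The switching budget thus depends only on the desired accuracy, although exact optimality can require arbitrarily many start-ups per customer. The model without setup costs also approximates the model with small setup costs uniformly over all systems, with a sharp error exponent of $2/3$.

The numerical constants have not been optimized, and setup times are not covered. Proposition 2 shows that some restriction on the holding cost is necessary. It remains open whether the same tradeoff holds for costs such as $n^p$, with constants depending on $p$.

## References

1. L. Xia, Z. G. Zhang, Q.-L. Li and P. W. Glynn. A $c/\mu$-rule for service resource allocation in group-server queues. arXiv:1807.05367, 2018.
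2. L. Xia, Z. G. Zhang and Q.-L. Li. A $c/\mu$-rule for job assignment in heterogeneous group-server queues. *Production and Operations Management* 31 (2022), 1191–1215.
3. O. T. Akgun, D. G. Down and R. Righter. Energy-aware scheduling on heterogeneous processors. *IEEE Transactions on Automatic Control* 59 (2014), 599–613.
4. Z. Long, H. Zhang, J. Zhang and Z. G. Zhang. The generalized $c/\mu$ rule for queues with heterogeneous server pools. *Operations Research* 72 (2024), 2488–2506.
5. F. V. Lu and R. F. Serfozo. M/M/1 queueing decision processes with monotone hysteretic optimal policies. *Operations Research* 32 (1984), 1116–1132.
6. E. Feinberg and X. Zhang. Optimal switching on and off the entire service capacity of a parallel queue. arXiv:1308.0039, 2013.
7. S. Albers and J. Quedenfeld. Algorithms for right-sizing heterogeneous data centers. arXiv:2107.14692, 2021.
8. P. Sanders, N. Sivadasan and M. Skutella. Online scheduling with bounded migration. *Mathematics of Operations Research* 34 (2009), 481–498.
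9. E. Cohen, G. Cormode, N. Duffield and C. Lund. On the tradeoff between stability and fit. *ACM Transactions on Algorithms* 13 (2016).
10. J. M. George and J. M. Harrison. Dynamic control of a queue with adjustable service rate. *Operations Research* 49 (2001), 720–731.
11. D. Eppstein. Geometric lower bounds for parametric matroid optimization. *Discrete & Computational Geometry* 20 (1998), 463–476.
12. K. Janeček and S. E. Shreve. Asymptotic analysis for optimal investment and consumption with transaction costs. *Finance and Stochastics* 8 (2004), 181–206.
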